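\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,hyperref}
\usepackage[letterpaper, portrait, margin=28mm]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\So}{\mathrm{S}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Ao}{\mathcal{A}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{Disjointly non-singular operators and disjoint pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disjointly non-singular (DNS) operator on an order continuous Banach lattice is known to be $n$-DNS for some $n$, which depends on the operator. We show that a change of variables brings $n$ down to the least possible value $2$. This holds on every order continuous Banach lattice once an $L_1$-summand is added, and on separable rearrangement invariant spaces on $[0,1]$ with no summand. We then study when the change can be arbitrarily close to the identity. A generic DNS operator on $L_p[0,1]$, $1\le p<\infty$, is $2$-DNS, and a generic dispersed subspace does stable phase retrieval, exactly when $p\ne2$. Among separable non-atomic lattices of type $2$ the only exception is again the Hilbert space.

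MSC2020 46B42, 46B09, 47A55, 47B60.
\end{abstract}

\section{Introduction and preliminaries}

Gonz\'alez, Mart\'inez-Abej\'on and Martin\'on \cite{gmm} defined disjointly non-singular (DNS) operators and dispersed subspaces by a condition on infinite disjoint sequences. For tauberian operators on $L_1$, which are the model case, it suffices to test disjoint $n$-tuples for a single $n$, see \cite{jnst}. Operators with this property are called $n$-DNS. The same was shown in \cite{gm2} for order continuous Banach lattices with a weak unit. Building on \cite{erz}, Bilokopytov \cite[Theorem 4.8]{bil} proved it for all order continuous Banach lattices. The strongest of these properties corresponds to $n=2$, and for subspaces it amounts to stable phase retrieval (SPR), as studied in \cite{fopt}.

These results give no control of $n$. None is possible as long as the operator is kept fixed, since the quotient map by the span of $n$ disjoint vectors is not $n$-DNS. In this article we improve the conclusion to $n=2$ by allowing a change of variables in the domain. An operator on an arbitrary order continuous Banach lattice is DNS if and only if it becomes $2$-DNS after adding an $L_1$-summand and applying an explicit automorphism, which can be as close to the identity as we wish (Theorem \ref{general}). In the presence of a weak unit one automorphism serves all operators. On separable rearrangement invariant spaces no summand is needed if the automorphism is allowed to be large (Theorem \ref{ri}).

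Most of the work goes into having both features at once, that is, a small perturbation of the identity on the original lattice. We achieve this for separable order continuous $p$-convex lattices which contain $L_p$ as a sublattice, $1\le p<2$ (Theorem \ref{low}). We also achieve it for operators from a separable non-atomic lattice of type $2$ into a space of type $2$, unless the lattice is isomorphic to a Hilbert space (Theorem \ref{char}). The exception is genuine: for every $n$ there is a ball of DNS operators on $L_2$, none of which is $n$-DNS. Consequently, the $2$-DNS operators form an open dense subset of the DNS operators on $L_p$ precisely when $p\ne2$ (Corollary \ref{lp}).

The closest earlier results for $n=2$ concern subspaces. By \cite[Theorem 5.1]{fopt} an infinite-dimensional dispersed subspace of an order continuous lattice contains an infinite-dimensional SPR subspace, and by \cite[Corollary 4.8]{fopt} a dispersed subspace of $L_p$ is isomorphic to an SPR subspace of $L_p$. For $p\ne2$ we move the entire subspace to an SPR position by an arbitrarily small perturbation of the identity of $L_p$. This is an infinite-dimensional counterpart of the genericity of phase retrieval for sufficiently redundant finite frames \cite{bce}. For infinite discrete frames it is the failure of phase retrieval that is dense \cite{ccd}.

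Section \ref{pairs} contains the general reduction to pairs, and Section \ref{below} deals with exponents below $2$. In Section \ref{ball} we prove a probabilistic estimate, which is applied to lattices of type $2$ in Section \ref{type}.\medskip

All spaces are real, subspaces are closed, and $L_p$ stands for $L_p[0,1]$. Throughout, $F$ is a Banach lattice, $H$ is a Banach space, $T\in\Lo(F,H)$, and $\So_F$ is the unit sphere of $F$. For $r>0$ put
$$K_T(r):=\{f\in\So_F,~\|Tf\|\le r\}.$$
The operator $T$ is \emph{DNS} if it maps no disjoint sequence in $\So_F$ to a null sequence (see \cite{gmm} for the equivalence with the original definition). It is \emph{$n$-DNS} if some $K_T(r)$ contains no disjoint $n$-tuple. The $n$-DNS operators clearly form an open set.

A subspace $E\subset F$ is \emph{dispersed} (\emph{$n$-dispersed}) if the quotient map $Q_E:F\to F/E$ is DNS ($n$-DNS). It does \emph{SPR} if there is $C$ such that $\min_\pm\|f\pm g\|\le C\||f|-|g|\|$ for all $f,g\in E$. This is equivalent to being $2$-dispersed, see \cite[Theorem 3.4]{fopt} and \cite[Section 3]{bil}. We equip the set of subspaces with the gap topology, given by the Hausdorff distance between unit balls. The SPR subspaces then form an open set \cite[Section 4.4]{fopt}. If $V$ is an automorphism of the Banach space $F$, then $Q_EV^{-1}$ is a surjection with kernel $VE$, so it is $n$-DNS if and only if $VE$ is $n$-dispersed. Also, $VE\to E$ as $\|V-Id_F\|\to0$.

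For order continuous $F$ let $\tau_F$ be the unbounded norm topology: a net $(f_\alpha)$ is $\tau_F$-null if $\||f_\alpha|\wedge h\|\to0$ for each $h\in F_+$. Disjoint sequences are $\tau_F$-null. We start from the following result, in which (iv) spells out the condition that $T$ complements $\tau_F$.

\begin{theorem}[Theorem 4.8 and Proposition 1.1, \cite{bil}]\label{source}
For order continuous $F$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $T$ is DNS;
\item[(ii)] $T$ is $n$-DNS for some $n$;
\item[(iii)] $T$ maps no $\tau_F$-null sequence in $\So_F$ to a null sequence;
\item[(iv)] There are $r>0$, $h\in F_+$ and $\varphi\in F^*_+$ with $\varphi(|f|\wedge h)\ge r$ for all $f\in K_T(r)$.
\end{itemize}
\end{theorem}

By a \emph{function lattice} over a probability measure $\mu$ we mean an order continuous Banach lattice which is an ideal of $L_1(\mu)$ containing the constants. In this case $\tau_F$ is the topology of convergence in measure (see \cite{dot}), and $F^*$ is the space of functions $\varphi$ with $\varphi F\subset L_1(\mu)$. We write $\|\cdot\|_p$ for the $L_p$-(quasi-)norm.

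Every order continuous Banach lattice with a weak unit, in particular a separable one, is a function lattice \cite[Theorem 1.b.14]{lt}. If it is $p$-convex, we may also arrange that $F\subset L_p(\mu)$, with bounded inclusion. Indeed, after a renorming \cite[Section 1.d]{lt} the $p$-concavification of $F$ is an order continuous Banach lattice with a weak unit. It therefore has a strictly positive functional, and we multiply $\mu$ by the normalized density of this functional.

\begin{proposition}\label{thick}
Let $F$ be a function lattice over $\mu$ and let $T$ be DNS. Then:
\begin{itemize}
\item[(i)] There is $\delta\in(0,1)$ such that $\mu\{|f|>\delta\}\ge\delta$ for all $f\in K_T(\delta)$.
\item[(ii)] For every $s>0$ there is $C$ such that $\|f\|\le C(\|Tf\|+\|f\|_s)$ for all $f\in F$.
\end{itemize}
\end{proposition}
\begin{proof}
If (i) fails, there are $f_k\in K_T(1/k)$ which tend to zero in measure, contrary to Theorem \ref{source}. By (i), each $f\in\So_F$ satisfies $\|Tf\|>\delta$ or $\|f\|_s\ge\delta^{1+1/s}$, which gives (ii).
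\end{proof}

\begin{proposition}\label{crit}
Let $V$ be an automorphism of $F$ and let $r>0$. If $|Vf|\wedge|Vg|\ne0$ for all $f,g\in K_T(r)$, then $TV^{-1}$ is $2$-DNS.
\end{proposition}
\begin{proof}
If $f\in K_{TV^{-1}}(r/\|V\|)$, then $V^{-1}f/\|V^{-1}f\|\in K_T(r)$, because $\|V^{-1}f\|\ge1/\|V\|$. Hence no two such vectors $f$ are disjoint.
\end{proof}

We will verify this hypothesis with the help of the inequality
\begin{equation}\label{meet}
|f'|\wedge|g'|\ge|f|\wedge|g|-|f-f'|-|g-g'|.
\end{equation}

\section{Reduction to pairs}\label{pairs}

Two functions with sizeable supports may be disjoint, but random combinations of their independent copies must overlap. For a probability space $(\Omega,\mu)$ let $\widehat\mu$ be the product probability on $(\Omega\times[-1,1])^\N$, where $[-1,1]$ carries the uniform distribution. Denote the coordinates by $(\omega_i,\gamma_i)$ and put
$$Wf:=\sum_{i\in\N}2^{-i}\gamma_if(\omega_i),\qquad f\in L_1(\mu).$$

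\begin{proposition}\label{w}
The operator $W$ has the following properties.
\begin{itemize}
\item[(i)] It is a contraction from $L_p(\mu)$ into $L_p(\widehat\mu)$ for $1\le p<\infty$.
\item[(ii)] If $(f_k)$ is bounded in $L_1(\mu)$ and null in measure, then $(Wf_k)$ is null in measure.
\item[(iii)] For $\delta\in(0,1)$ there is $c(\delta)>0$ such that $\||Wf|\wedge|Wg|\|_1\ge c(\delta)$ whenever $\mu\{|f|>\delta\}\ge\delta$ and $\mu\{|g|>\delta\}\ge\delta$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) is the triangle inequality. For (ii), the sum of the first $m$ terms of $Wf_k$ is null in measure, and the remainder has $L_1$-norm at most $2^{-m}\|f_k\|_1$.

(iii): Take $m$ with $(1-\delta)^m\le\frac16$ and let $b:=2^{-m}\delta/6$. With probability at least $\frac56$ there is $i\le m$ such that $|f(\omega_i)|>\delta$. Conditionally on such a sequence $(\omega_i)$, the variable $Wf$ has an independent summand which is uniform on an interval of half-length at least $2^{-m}\delta$. So the conditional probability of $\{|Wf|\le b\}$ is at most $\frac16$. Thus $\widehat\mu\{|Wf|\le b\}\le\frac13$. The same holds for $g$, and we can take $c(\delta):=b/3$.
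\end{proof}

Given a lattice homomorphism $J:F\to L_1(\mu)$ and $\varepsilon>0$, define operators on the Banach lattice $F\oplus_1L_1(\widehat\mu)$ by
$$\widehat T(f,g):=(Tf,g)\in H\oplus_1L_1(\widehat\mu),\qquad V_\varepsilon(f,g):=(f,g+\varepsilon WJf).$$
Note that $V_\varepsilon$ is an automorphism and $\|V_\varepsilon-Id\|\le\varepsilon\|J\|$. We can now add a condition with $n=2$ to Theorem \ref{source}, in its full generality.

\begin{theorem}\label{general}
For order continuous $F$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $T$ is DNS;
\item[(ii)] There are a probability $\mu$ and a lattice homomorphism $J:F\to L_1(\mu)$ such that $\widehat TV_\varepsilon^{-1}$ is $2$-DNS for every $\varepsilon>0$;
\item[(iii)] $\widehat TV_\varepsilon^{-1}$ is $2$-DNS for some $\mu$, $J$ and $\varepsilon$.
\end{itemize}
If $F$ is a function lattice over $\mu$, the inclusion can serve as $J$ for all $T$ simultaneously.
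\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): We first find $J$ and $\delta\in(0,1)$ such that $\mu\{|Jf|>\delta\}\ge\delta$ for $f\in K_T(\delta)$. For a function lattice the inclusion will do, by Proposition \ref{thick}. In general take $r,h,\varphi$ from Theorem \ref{source}. If $K_T(r)$ is empty, any $J$ will do. Otherwise, rescaling $\varphi$ and decreasing $r$, we may assume that $\varphi(h)=1$. The Hausdorff completion of $F$ under $\varphi(|\cdot|)$ is an AL-space. By Kakutani's theorem the band generated by $h$ in this space is some $L_1(\mu)$, where $\mu$ is a probability and $h$ corresponds to $\1$. Let $J$ be the canonical map followed by the band projection. Then $\int|Jf|\wedge\1\,d\mu=\varphi(|f|\wedge h)\ge r$ on $K_T(r)$, so $\delta:=r/2$ is as required.

Now let $0<\rho\le\delta/2$. If $(f,g)\in K_{\widehat T}(\rho)$, then $\|g\|_1\le\rho$, $\|f\|\ge\frac12$ and $f/\|f\|\in K_T(\delta)$. For two such elements $(f,g)$ and $(f',g')$, Proposition \ref{w} and \eqref{meet} give
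$$\big\||g+\varepsilon WJf|\wedge|g'+\varepsilon WJf'|\big\|_1\ge\varepsilon c(\delta)/2-2\rho.$$
This is positive for small $\rho$, and Proposition \ref{crit} applies.\medskip

(ii)$\Rightarrow$(iii) is trivial. (iii)$\Rightarrow$(i): Suppose that $(f_k)\subset\So_F$ is disjoint and $Tf_k\to0$. The sequence $(Jf_k)$ is bounded and disjoint, so $(WJf_k)$ is null in measure. Hence $x_k:=(f_k,\varepsilon WJf_k)$ is null in the unbounded norm topology of the order continuous lattice $F\oplus_1L_1(\widehat\mu)$. But $\|x_k\|\ge1$ and $\widehat TV_\varepsilon^{-1}x_k=(Tf_k,0)\to0$, which contradicts Theorem \ref{source}.
\end{proof}

In particular, a subspace $E$ of a function lattice is dispersed if and only if the graph of $\varepsilon W|_E$ does SPR. In a rearrangement invariant space there is room for $W$ inside the lattice itself.

\begin{theorem}\label{ri}
If $F$ is a separable rearrangement invariant space on $[0,1]$, the following conditions are equivalent:
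\begin{itemize}
\item[(i)] $T$ is DNS;
\item[(ii)] $TV^{-1}$ is $2$-DNS for some automorphism $V$ of $F$ such that both $V$ and $V^{-1}$ preserve the class of bounded sequences which are null in measure.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Let $\lambda$ be the Lebesgue measure, take $\delta$ from Proposition \ref{thick}, and put $A:=[0,\delta/2]$. Identify the standard non-atomic probability $\widehat\lambda$ with the normalized Lebesgue measure on $A$, and extend functions on $A$ by zero. The distribution function of $|\gamma_if(\omega_i)|$ is then dominated by that of $|f|$. Hence $Sf:=W(f\1_{[0,1]\setminus A})$ defines a contraction on $F$, and $S^2=0$. For $t>0$ the operators $V:=Id_F+tS$ and $V^{-1}=Id_F-tS$ preserve the required class by Proposition \ref{w}(ii).

If $f\in K_T(\delta)$, then $\lambda(\{|f|>\delta\}\setminus A)\ge\delta/2$. So for $f,g\in K_T(\delta)$ we have
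$$\big\||Vf|\wedge|Vg|\big\|_1\ge t\,\frac\delta2\,c(\delta/2)-\|f\|_1-\|g\|_1.$$
Since $\So_F$ is bounded in $L_1$, Proposition \ref{crit} applies for large $t$.

(ii)$\Rightarrow$(i): If $(f_k)\subset\So_F$ is disjoint and $Tf_k\to0$, then $Vf_k/\|Vf_k\|$ is null in measure and is mapped to a null sequence by $TV^{-1}$. This contradicts Theorem \ref{source}.
\end{proof}

\section{Small perturbations for $p<2$}\label{below}

In this section $1\le p<2$. The factor $t$ in the last proof had to be large so that $tSf$ would dominate $f$ on $A$. A small factor suffices if the elements of $K_T(r)$ are negligible on that set. The next proposition is a variant of the classical equi-integrability of the unit balls of dispersed subspaces of $L_p$ (see \cite{ros}). For DNS operators on $L_p$ compare \cite[Theorem 1.1]{cg}.

\begin{proposition}\label{equi}
Let $F\subset L_p(\mu)$ be a function lattice, let $T$ be DNS, and let $(D_k)_{k\in\N}$ be disjoint measurable sets. For every $\eta>0$ there are $k\in\N$ and $r>0$ such that $\|f\1_{D_k}\|_p\le\eta$ for all $f\in K_T(r)$.
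\end{proposition}
\begin{proof}
Otherwise there are $f_k\in K_T(2^{-k})$ with $\|f_k\1_{D_k}\|_p>\eta$. By Koml\'os' theorem \cite{kom}, a bounded sequence in $L_1(\mu)$ has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function. So we may assume that $\frac1N\sum_{k\le N}|f_k|^p$ has a finite limit a.e. Then $\frac1N\max_{k\le N}|f_k|^p\to0$ a.e. The functions $\sigma_N:=N^{-1/p}(\sum_{k\le N}f_k^2)^{1/2}$ satisfy
$$\sigma_N^p\le\frac1N\sum_{k\le N}|f_k|^p,\qquad \sigma_N^2\le\Big(\frac1N\max_{k\le N}|f_k|^p\Big)^{\frac{2-p}p}\cdot\frac1N\sum_{k\le N}|f_k|^p.$$
They are therefore bounded in $L_p(\mu)$ and null a.e., whence $\|\sigma_N\|_{1/2}\to0$.

Let $g_N:=N^{-1/p}\sum_{k\le N}\pm f_k$, with independent random signs. By Jensen's inequality $\E\|g_N\1_{D_k}\|_p^p\ge\eta^p/N$ for $k\le N$, and so $\E\|g_N\|_p^p\ge\eta^p$. On the other hand $\|Tg_N\|\le N^{-1/p}$, and Minkowski's integral inequality gives
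$$\big(\E\|g_N\|_{1/2}^p\big)^{1/p}\le\big\|(\E|g_N|^p)^{1/p}\big\|_{1/2}\le\|\sigma_N\|_{1/2}.$$
By Proposition \ref{thick}(ii) and the boundedness of the inclusion $F\subset L_p(\mu)$ we get $\eta\le C(N^{-1/p}+\|\sigma_N\|_{1/2})\to0$, a contradiction.
\end{proof}

\begin{theorem}\label{low}
Let $F$ be separable, order continuous and $p$-convex, where $1\le p<2$, and let it have a closed sublattice which is lattice isomorphic to $L_p$. If $T$ is DNS and $\varepsilon>0$, then there is an automorphism $V$ of $F$ such that $\|V-Id_F\|<\varepsilon$ and $TV^{-1}$ is $2$-DNS.
\end{theorem}
\begin{proof}
View $F$ as a function lattice contained in $L_p(\mu)$, and let $j:L_p\to F$ be a lattice embedding. The set function $A\mapsto\|j\1_A\|_p^p$ is additive, non-zero and dominated by a multiple of the Lebesgue measure. Hence it has a bounded density $w\ne0$, and $\|jg\|_p^p=\int_0^1|g|^pw$ for $g\in L_p$. Choose disjoint sets $A_k$ of positive measure, on whose union $w$ is bounded away from zero, and consider the maps $g\mapsto j(w^{-1/p}g)$ on $L_p(A_k)$. Since $\widehat\mu$ is separable and non-atomic, each $L_p(A_k)$ is lattice isometric to $L_p(\widehat\mu)$. We thus obtain uniformly bounded lattice homomorphisms $j_k:L_p(\widehat\mu)\to F$, which are isometries into $L_p(\mu)$, and whose ranges are supported on disjoint sets $D_k$.

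Fix $t>0$ such that $t\|j_kW\|_{\Lo(F,F)}<\min\{\varepsilon,1\}$ for all $k$. Take $\delta$ from Proposition \ref{thick}, and then $k$ and $r\le\delta$ from Proposition \ref{equi} with $\eta:=tc(\delta)/3$. Put $V:=Id_F+tj_kW$. Since $\1_{D_k}Vf=\1_{D_k}f+tj_kWf$, for $f,g\in K_T(r)$ we have
$$\big\||Vf|\wedge|Vg|\big\|_p\ge t\big\||Wf|\wedge|Wg|\big\|_p-2\eta\ge\eta.$$
It remains to apply Proposition \ref{crit}.
\end{proof}

For $p=1$ the convexity assumption is void. Recall from \cite{gmm} that in $L_1$ the DNS operators are the tauberian ones, and the dispersed subspaces are the reflexive ones. Thus every tauberian operator on $L_1$ is a limit of $2$-DNS operators, and every reflexive subspace of $L_1$ is a limit of SPR subspaces.

\section{A small ball estimate}\label{ball}

For $p\ge2$ the unit ball of a dispersed subspace of $L_p$ need not be equi-integrable (see \cite{cg}), so we cannot count on the perturbation to dominate. Instead, we will choose it so that it cannot be cancelled on a large set.

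In this section $\nu$ is a non-atomic probability, and $(e_j)$ is the standard basis of $\ell_2$. Partitions are always finite and measurable. Let $Z:=\{\pm\frac12,\pm1\}$. A sequence $(g_j)_{j\ge1}$ is a \emph{noise} for increasing $\sigma$-algebras $(\Ao_j)_{j\ge0}$ if each $g_j$ is uniformly distributed on $Z$, $\Ao_j$-measurable and independent of $\Ao_{j-1}$. We then put $Ga:=\sum_ja_jg_j$ for $a\in\ell_2$. By orthogonality and Khintchine's inequality,
\begin{equation}\label{khin}
\|Ga\|_2^2=\tfrac58\|a\|^2,\qquad\|Ga\|_q\le\sqrt q\,\|a\|\quad(2\le q<\infty).
\end{equation}
The choice of scale in the next proof is an energy increment argument, as in the regularity lemma (see \cite{tao}).

\begin{proposition}\label{mart}
For every $M\ge1$ there is $c\in(0,\frac1{10})$ with the following property. Let $(g_j)$ be a noise for $(\Ao_j)$, and let $X\in\Lo(\ell_2,L_2(\nu))$ satisfy $\|X+G\|\le M$. Assume that:
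\begin{itemize}
\item[(a)] $Xe_j$ is $\Ao_{j-1}$-measurable for every $j$;
\item[(b)] $\|X^*(h\,Ga)\|\le\frac1{16}\|a\|$ whenever $s\ge0$, $h$ is $\Ao_s$-measurable with $|h|\le1$, and $a$ is finitely supported in $\{j>s\}$.
\end{itemize}
Then $\nu\{|Xa+Ga|\le c\}\le\frac13$ for every $a\in\So_{\ell_2}$.
\end{proposition}
\begin{proof}
Let $\theta:=\frac1{100M}$ and $\kappa:=\frac\theta{34M}$. Fix an integer $m>(1000M)^4$ and put $c:=\kappa^m$. Write $Y:=X+G$, and suppose that $B:=\{|Ya|\le c\}$ has measure greater than $\frac13$ for some $a\in\So_{\ell_2}$. Let $a_{>j}$ be the restriction of $a$ to the coordinates after $j$, define $a_{<j}$ likewise, and put $t_j:=\|a_{>j}\|$.\medskip

\emph{Step 1: the tails of $a$ do not drop abruptly.} We have $Ya=v+a_jg_j+Ya_{>j}$, where $v:=Ya_{<j}+a_jXe_j$ is $\Ao_{j-1}$-measurable. The points of $Z$ are at least $\frac12$ apart, so by independence $\nu\{|v+a_jg_j|<|a_j|/4\}\le\frac14$. Hence $|Ya_{>j}|\ge|a_j|/4-c$ on a subset of $B$ of measure at least $\frac1{12}$. As $\|Ya_{>j}\|_2\le Mt_j$, it follows that $|a_j|\le16Mt_j+4c$, and so $t_{j-1}\le17Mt_j+4c$. Therefore,
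\begin{equation}\label{drop}
t_{j-1}\ge8c\quad\Longrightarrow\quad t_j\ge\frac{t_{j-1}}{34M}.
\end{equation}
Put $s_0:=0$, and for $i<m$ let $s_{i+1}$ be the least $s>s_i$ with $t_s\le\theta t_{s_i}$. By induction these indices are well defined and $t_{s_i}\ge\kappa^i$. Indeed, if this inequality holds for some $i<m$, then $t_{s_{i+1}-1}>\theta\kappa^i\ge34Mc$, and \eqref{drop} gives $t_{s_{i+1}}\ge\kappa^{i+1}$. In particular, $c\le\theta t_{s_i}$ for $i<m$.\medskip

\emph{Step 2: the choice of scale.} Let $b_i:=\E(\1_B\,|\,\Ao_{s_i})$. The differences $b_{i+1}-b_i$ are orthogonal and bounded by $1$ in modulus. So for some $i<m$ the function $d:=b_{i+1}-b_i$ satisfies $\|d\|_4^4\le\|d\|_2^2\le1/m$.

Write $a/t_{s_i}=a'+a''+a'''$, where the summands are supported in $[1,s_i]$, $(s_i,s_{i+1}]$ and $(s_{i+1},\infty)$, respectively. Then $1-\theta^2\le\|a''\|^2\le1$ and $\|a'''\|\le\theta$. Put
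$$z:=Ya',\qquad y:=Ya'',\qquad w:=Ga''.$$
These functions are $\Ao_{s_{i+1}}$-measurable. Moreover, $z$ is $\Ao_{s_i}$-measurable, while $w$ is independent of $\Ao_{s_i}$. On $B$ we have $|z+y|\le\theta+|Ya'''|$. Since $\|y\|_2\le M$, this yields
\begin{equation}\label{onb}
\|\1_B(z+y)\|_2\le2M\theta,\qquad\|\1_Bz\|_2\le2M.
\end{equation}
Let $D:=\{|z|\le8M\}$. By Chebyshev's inequality $\nu(B\setminus D)\le\frac1{16}$. Hence the $\Ao_{s_i}$-measurable function $h:=\1_Db_i$ satisfies $0\le h\le1$ and $\int h\,d\nu=\nu(B\cap D)>\frac14$.\medskip

\emph{Step 3: testing against $w$.} Conditioning on $\Ao_{s_{i+1}}$ gives
\begin{equation}\label{test}
\int h(z+y)w\,d\nu=\int_{B\cap D}(z+y)w\,d\nu-\int_Dd\,(z+y)w\,d\nu.
\end{equation}
By \eqref{onb}, the first integral on the right has modulus at most $2M\theta$. By H\"older's inequality and \eqref{khin}, the second has modulus at most
$$\|d\|_4\,\|\1_D(z+y)\|_2\,\|w\|_4\le18Mm^{-1/4}.$$
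So the right-hand side of \eqref{test} is less than $\frac1{25}$. On the other hand, by independence $\int hzw\,d\nu=0$ and $\int hw^2d\nu=\frac58\|a''\|^2\int h\,d\nu\ge\frac18$. By (b),
$$\Big|\int h\,(Xa'')\,w\,d\nu\Big|=|\langle a'',X^*(hw)\rangle|\le\tfrac1{16}.$$
Since $y=Xa''+w$, the left-hand side of \eqref{test} is at least $\frac1{16}$, a contradiction.
\end{proof}

We produce a suitable noise by assigning random values to the cells of fine partitions. This device is familiar from the theory of narrow operators (see \cite{pr}).

\begin{proposition}\label{noise}
Let $X\in\Lo(\ell_2,L_2(\nu))$. Assume that every partition has a refinement $\Po$ with $\sum_{A\in\Po}\|X^*\1_A\|^2\le10^{-4}$. Then there are a noise $(g_j)$ and $c>0$ such that $\nu\{|Xa+Ga|>c\}\ge\frac35$ for every $a\in\So_{\ell_2}$.
\end{proposition}
\begin{proof}
Put $\eta:=10^{-2}$.\medskip

\emph{Claim.} Let $\Ao$ be a finite algebra of measurable sets, let $Q$ be an orthogonal projection of finite rank on $\ell_2$, and let $\beta>0$. There is $g$, uniformly distributed on $Z$ and independent of $\Ao$, such that $\|X^*(hg)\|\le2\eta$ and $\|QX^*(hg)\|\le\beta$ for every $\Ao$-measurable $h$ with $|h|\le1$.\medskip

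By convexity it is enough to consider the finitely many $h$ with values $\pm1$. Given $\alpha>0$, choose a partition $\Po$ as in the hypothesis, which refines the atoms of $\Ao$ and has cells of measure at most $\alpha$. The vectors $v_A:=X^*\1_A$ satisfy
\begin{equation}\label{bessel}
\sum_{A\in\Po}\langle v_A,x\rangle^2=\sum_{A\in\Po}\Big(\int_AXx\,d\nu\Big)^2\le\alpha\|X\|^2\|x\|^2,\qquad x\in\ell_2.
\end{equation}
On an auxiliary probability space take independent $\xi_A$, uniform on $Z$, and let $g':=\sum_A\xi_A\1_A$. For each $h$ under consideration $X^*(hg')$ is distributed as $\sum_A\xi_Av_A$. We have
$$\Big\|\sum_A\xi_Av_A\Big\|^2\le\eta^2+\sum_{A\ne B}\xi_A\xi_B\langle v_A,v_B\rangle.$$
By \eqref{bessel}, the second moment of the last sum is at most $2\sum_{A,B}\langle v_A,v_B\rangle^2\le2\alpha\|X\|^2\eta^2$. Also by \eqref{bessel}, $\E\|Q\sum_A\xi_Av_A\|^2\le\alpha\|X\|^2\operatorname{rank}Q$. Finally, if $C$ is an atom of $\Ao$ and $z\in Z$, then $\nu(C\cap\{g'=z\})$ has mean $\nu(C)/4$ and variance at most $\alpha$.

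The number of these conditions does not depend on $\alpha$. So, given $\zeta>0$, for small $\alpha$ Chebyshev's inequality provides a realization of $g'$ such that
$$\|X^*(hg')\|\le\sqrt2\,\eta,\qquad\|QX^*(hg')\|\le\beta/2,\qquad\big|\nu(C\cap\{g'=z\})-\nu(C)/4\big|\le\zeta$$
for all $h$, $C$ and $z$. As $\nu$ is non-atomic, we can alter $g'$ on a subset of each $C$ of measure at most $4\zeta$ so that the four values become exactly equidistributed on $C$. Call the result $g$. Since $\|X^*(h(g-g'))\|\le\|X\|\|g-g'\|_2$, the claim follows by taking $\zeta$ small.\medskip

Let $c_0$ be the constant of Proposition \ref{mart} for $M:=\|X\|+2$. Choose simple functions $x_j$ with $\sum_j\|x_j-Xe_j\|_2^2\le(c_0/10)^2$. Then $X_0e_j:=x_j$ defines an operator with $\|X_0-X\|\le c_0/10\le\eta$.

Let $\Ao_0$ be generated by $x_1$. Given the finite algebra $\Ao_{j-1}$, let $Q_j$ be the orthogonal projection onto $X^*L_2(\Ao_{j-1})$. Take $g_j$ from the claim, applied to $\Ao_{j-1}$, $Q_j$ and $\beta:=2^{-j}\eta$. Let $\Ao_j$ be generated by $\Ao_{j-1}$, $g_j$ and $x_{j+1}$. Then $(g_j)$ is a noise, $\|X_0+G\|\le M$, and $X_0$ satisfies (a).

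Let $s$, $h$ and $a$ be as in (b). For $j>s$ the vector $y_j:=X^*(hg_j)$ belongs to the range of $Q_{j+1}$. Hence the vectors $y_j-Q_jy_j=(Q_{j+1}-Q_j)y_j$ are mutually orthogonal. Their norms are at most $2\eta$, while $\|Q_jy_j\|\le2^{-j}\eta$. Consequently $\|X^*(h\,Ga)\|\le3\eta\|a\|$, and so $\|X_0^*(h\,Ga)\|\le4\eta\|a\|\le\frac1{16}\|a\|$.

Thus Proposition \ref{mart} applies to $X_0$. For $a\in\So_{\ell_2}$ we conclude that
$$\nu\{|Xa+Ga|\le c_0/2\}\le\tfrac13+\nu\{|Xa-X_0a|>c_0/2\}\le\tfrac13+\tfrac1{25}<\tfrac25.\qedhere$$
\end{proof}

\section{The role of type $2$}\label{type}

A Banach lattice of type $2$ is reflexive, $2$-convex and $q$-concave for some $q\in[2,\infty)$, see \cite[Sections 1.c and 1.f]{lt}. If it is separable, we may therefore regard it as a function lattice $F\subset L_2(\mu)$. Then $L_2(\mu)$ is separable, and it is dense in $F^*$ by reflexivity. We need two theorems of Maurey, from \cite{m1} and \cite{m2} (see also \cite[Chapter 7]{ak}). For every Banach space $Y$ of type $2$ there is a constant $C$ such that:
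\begin{itemize}
\item[(M1)] For each $U\in\Lo(Y,L_1(\mu))$ there is a function $d>0$ with $\int d\,d\mu=1$ and $\|d^{-1/2}Uy\|_2\le C\|U\|\|y\|$ for all $y\in Y$.
\item[(M2)] Each operator $U$ from a subspace of $Y$ into a Hilbert space has an extension to $Y$ of norm at most $C\|U\|$.
\end{itemize}
The next proposition is the only place where we use that $F$ is not a Hilbert space.

\begin{proposition}\label{hilb}
Let $F\subset L_2(\mu)$ be a separable function lattice of type $2$ which is not isomorphic to a Hilbert space. Let $H$ be of type $2$, let $T$ be DNS, and let $\eta>0$. Then there are a contraction $J:\ell_2\to L_2(\mu)$, a constant $L>0$, and $0\le\varphi\in L_2(\mu)$ with $\|\varphi\|_{F^*}=1$, such that:
\begin{itemize}
\item[(i)] $\|f-JJ^*f\|_2\le L\|Tf\|$ for all $f\in F$;
\item[(ii)] Every partition has a refinement $\Po$ with $\sum_{A\in\Po}\|J^*(\varphi\1_A)\|^2<\eta^2$.
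\end{itemize}
\end{proposition}
\begin{proof}
For $R\in\Lo(H,\ell_2)$ and $f\in F$ put $|f|_R^2:=\|f\|_2^2+\|RTf\|^2$. Let $\Gamma_R$ be the closure of $\{(f,RTf),~f\in F\}$ in $L_2(\mu)\oplus_2\ell_2$. It is isometric to $\ell_2$. Let $J_R:\Gamma_R\to L_2(\mu)$ be the first coordinate map. For $\psi\in L_2(\mu)$ the vector $J_R^*\psi$ is the point of $\Gamma_R$ nearest to $(\psi,0)$. Hence $\|f-J_RJ_R^*f\|_2\le\|RTf\|$ for $f\in F$, so every $J_R$ satisfies (i). Note also that
\begin{equation}\label{dual}
\|J_R^*\psi\|=\sup\Big\{\int\psi f\,d\mu,~f\in F,~|f|_R\le1\Big\}.
\end{equation}

Fix an ultrafilter $\mathcal U$ on the set of partitions which contains, for each partition, the set of its refinements. For $\varphi\in L_2(\mu)$ define
$$N_R(\varphi)^2:=\lim_{\Po\to\mathcal U}\sum_{A\in\Po}\|J_R^*(\varphi\1_A)\|^2\le\|\varphi\|_2^2,\qquad N(\varphi):=\inf_RN_R(\varphi).$$
Each $N_R$ is a semi-norm which obeys the parallelogram law. By \eqref{dual} we have $N_{R\oplus R'}\le\min\{N_R,N_{R'}\}$, so these semi-norms are directed downwards. Hence $N$, being their pointwise limit, is also a semi-norm which obeys the parallelogram law.

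We claim that $N\le C\|\cdot\|_{F^*}$ for some $C$. Let $\varphi\in L_2(\mu)$ with $\|\varphi\|_{F^*}=1$; the constants $C_1,C_2$ below do not depend on $\varphi$. By (M1) there is a density $d$ such that $Uf:=d^{-1/2}\varphi f$ defines an operator $F\to L_2(\mu)$ of norm at most $C_1$. By Proposition \ref{thick}(ii), the map $f\mapsto(Tf,f)$ is an isomorphic embedding of $F$ into $H\oplus_2L_2(\mu)$, which has type $2$. By (M2) we can write $Uf=RTf+R'f$, where $R\in\Lo(H,L_2(\mu))$ and $R'$ is an operator on $L_2(\mu)$ with $\|R'\|\le C_2$. Identifying the target of $R$ with $\ell_2$, we get $\|Uf\|_2\le(1+C_2)|f|_R$. So for every measurable $A$,
$$\Big|\int_A\varphi f\,d\mu\Big|=\Big|\int_Ad^{1/2}\,Uf\,d\mu\Big|\le(1+C_2)\Big(\int_Ad\,d\mu\Big)^{1/2}|f|_R.$$
Together with \eqref{dual} this gives $N_R(\varphi)\le1+C_2$, and the claim follows.

If we also had $N\ge\eta\|\cdot\|_{F^*}$, the norm of $F^*$ would be equivalent to an inner product norm on a dense linear subspace. Then $F$ would be isomorphic to a Hilbert space. Hence there are $\varphi$ and $R$ with $\|\varphi\|_{F^*}=1$ and $N_R(\varphi)<\eta$. The sums which define $N_R(\varphi)$ and $N_R(|\varphi|)$ agree as soon as $\varphi$ has constant sign on each cell, so we may assume that $\varphi\ge0$. Now $J:=J_R$ satisfies (ii) by the choice of $\mathcal U$.
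\end{proof}

\begin{theorem}\label{high}
Let $F$ be separable, non-atomic, of type $2$ and not isomorphic to a Hilbert space, and let $H$ be of type $2$. If $T$ is DNS and $\varepsilon>0$, then there is an automorphism $V$ of $F$ such that $\|V-Id_F\|<\varepsilon$ and $TV^{-1}$ is $2$-DNS.
\end{theorem}
\begin{proof}
View $F$ as a function lattice in $L_2(\mu)$, where $\mu$ is non-atomic. Let $C_0$ be the norm of the inclusion, and let $F$ be $q$-concave with constant $M_q$, where $2\le q<\infty$. Put $C_1:=8^{1/q}M_q\sqrt q$ and fix $t>0$ with $tC_0C_1<\min\{\varepsilon,1\}$. Take $J$, $L$ and $\varphi$ from Proposition \ref{hilb} with $\eta:=t/400$. Choose $0\le u\in\So_F$ with $\int u\varphi\,d\mu>\frac12$.\medskip

\emph{Step 1: a change of measure.} For $h_1,\dots,h_n\in L_\infty(\mu)$, concavity gives
$$\sum_i\|uh_i\|^q\le M_q^q\Big\|\sum_i|h_i|^q\Big\|_\infty.$$
So multiplication by $u$ is $q$-summing from $L_\infty(\mu)$ into $F$. By Pietsch's domination theorem \cite[Chapter 2]{djt} there is a finitely additive probability $m\in L_\infty(\mu)^*$ with $\|uh\|^q\le M_q^q\int|h|^qdm$ for $h\in L_\infty(\mu)$. By the Yosida--Hewitt theorem \cite{yh}, $m=\psi\mu+m_s$, where $\psi\ge0$, $\int\psi\,d\mu\le1$, and $m_s\ge0$ is concentrated on sets of arbitrarily small $\mu$-measure.

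The integral of $u\varphi$ over $\{u\varphi>0,~\psi\le8u\varphi\}$ exceeds $\frac38$. Removing from this set a subset of small measure, we get a set $D$ such that $m_s(D)=0$, the function $\varphi/u$ is bounded on $D$, and $\gamma:=\int_Du\varphi\,d\mu\in[\frac14,1]$. Let $\nu$ be the non-atomic probability $\gamma^{-1}u\varphi\,\mu$ on $D$. For bounded $h$ supported in $D$ we have
\begin{equation}\label{dom}
\|uh\|\le8^{1/q}M_q\|h\|_{L_q(\nu)}.
\end{equation}
By approximation this remains true for all $h\in L_q(\nu)$, extended by zero outside $D$.\medskip

\emph{Step 2: the perturbation.} Since $\varphi/u$ is bounded on $D$, the formula $Xa:=(tu)^{-1}Ja|_D$ defines a bounded operator from $\ell_2$ into $L_2(\nu)$. For $A\subset D$ we have $X^*\1_A=(t\gamma)^{-1}J^*(\varphi\1_A)$. As $\eta/(t\gamma)\le10^{-2}$, the operator $X$ satisfies the hypothesis of Proposition \ref{noise}. Let $G$ and $c$ be given by that proposition, and put
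$$Sf:=tu\,GJ^*f,\qquad V:=Id_F+S.$$
By \eqref{khin} and \eqref{dom} we have $\|S\|\le tC_0C_1$. So $V$ is an automorphism and $\|V-Id_F\|<\varepsilon$.\medskip

\emph{Step 3: the overlap.} Take $\delta$ from Proposition \ref{thick}, put $\beta:=\delta^{3/2}/2$, and let $0<r\le\min\{\delta,\beta/L\}$. If $f\in K_T(r)$, then
$$\|J^*f\|\ge\|JJ^*f\|_2\ge\|f\|_2-Lr\ge\beta.$$
The function $\widetilde f:=JJ^*f+Sf$ coincides on $D$ with $tu\,(X+G)J^*f$. Hence $|\widetilde f|>tc\beta u$ on a subset of $D$ of $\nu$-measure at least $\frac35$. Moreover, $\|Vf-\widetilde f\|_2\le Lr$.

For $f,g\in K_T(r)$ the two corresponding subsets meet in a set of $\nu$-measure at least $\frac15$. By \eqref{meet},
$$\int\varphi\,\big(|Vf|\wedge|Vg|\big)\,d\mu\ge\frac{tc\beta\gamma}5-2\|\varphi\|_2Lr.$$
This is positive for small $r$, and Proposition \ref{crit} completes the proof.
\end{proof}

On the Hilbert space small perturbations do not reduce $n$ to $2$, nor to any other fixed number.

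\begin{proposition}\label{l2}
For every $n\ge2$ there is a non-empty open subset of $\Lo(L_2,L_2)$ consisting of surjective DNS operators which are not $n$-DNS. There is also a non-empty open set of subspaces of $L_2$ which are dispersed, but not $n$-dispersed.
\end{proposition}
\begin{proof}
As the domain we use the $\ell_2$-sum $F$ of $2n$ copies of $L_2$, which is lattice isometric to $L_2$. Let $R$ be a linear isometry of $F$ onto the closed span of the Rademacher functions in $L_2$. For $f=(f_1,\dots,f_{2n})$ put
$$Tf:=f_1+\dots+f_{2n}+\tfrac12Rf.$$
Let $(f^k)\subset\So_F$ be disjoint. Each coordinate sequence is disjoint and bounded in $L_2$, hence null in $L_1$. By Khintchine's inequality $\|Rf^k\|_1\ge1/\sqrt3$, and so $\liminf_k\|Tf^k\|_2\ge\frac1{2\sqrt3}>\frac14$. Therefore every $T'$ with $\|T'-T\|<\frac14$ is DNS.

The restriction of such a $T'$ to each summand is within $\frac34$ of the identity of $L_2$, hence invertible. So $T'$ is surjective, and for each $i\le n$ its kernel contains a non-zero vector supported in the summands $2i-1$ and $2i$. These $n$ vectors are disjoint, and thus $T'$ is not $n$-DNS.

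Let $E:=\ker T$, let $E'$ be a subspace close to $E$, and let $P$ and $P'$ be the corresponding orthogonal projections. The operator $V:=Id_F+(P'-P)(2P-Id_F)$ is close to the identity and satisfies $VP=P'V$. Hence $E'=VE=\ker TV^{-1}$, and the second claim follows from the first.
\end{proof}

\begin{theorem}\label{char}
For a non-zero separable non-atomic Banach lattice $F$ of type $2$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $F$ is not isomorphic to a Hilbert space;
\item[(ii)] For every DNS operator $T$ from $F$ into a space of type $2$ there are automorphisms $V$, arbitrarily close to $Id_F$, such that $TV^{-1}$ is $2$-DNS;
\item[(iii)] For every dispersed $E\subset F$ there are automorphisms $V$, arbitrarily close to $Id_F$, such that $VE$ does SPR;
\item[(iv)] For some $n$ the $n$-DNS operators are dense among the DNS operators in $\Lo(F,F)$;
\item[(v)] For some $n$ the $n$-dispersed subspaces are dense among the dispersed subspaces of $F$.
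\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is Theorem \ref{high}. Since $F/E$ has type $2$, applying (ii) to $Q_E$ gives (iii). The implications (ii)$\Rightarrow$(iv) and (iii)$\Rightarrow$(v) hold with $n=2$.

Suppose that (i) fails. Then $F$ is $2$-convex and $2$-concave, hence lattice isomorphic to some $L_2(\mu)$, see \cite[Sections 1.b, 1.d and 1.f]{lt}. Being separable and non-atomic, it is lattice isomorphic to $L_2$. Conditions (iv) and (v) are invariant under lattice isomorphisms, so both fail by Proposition \ref{l2}.
\end{proof}

Combining Theorems \ref{low} and \ref{char} we settle the case of the spaces $L_p$.

\begin{corollary}\label{lp}
For $1\le p<\infty$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $p\ne2$;
\item[(ii)] The $2$-DNS operators form an open dense subset of the DNS operators in $\Lo(L_p,L_p)$;
\item[(iii)] The SPR subspaces form an open dense subset of the dispersed subspaces of $L_p$.
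\end{itemize}
\end{corollary}

Proposition \ref{l2} also shows that the $L_1$-summand in Theorem \ref{general} cannot be dispensed with, and that $V$ in Theorem \ref{ri} cannot always be close to the identity. In Theorem \ref{low} the target space is arbitrary, whereas in Theorem \ref{high} we needed its type in order to apply (M2). We do not know whether this is essential.

\begin{question}
Is every DNS operator from $L_p$, $2<p<\infty$, into an arbitrary Banach space a limit of $2$-DNS operators?
\end{question}

\end{document}
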